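\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newenvironment{informal}[1]
{\par\medskip\noindent\textbf{#1 (Informal). }\itshape}{\par\medskip}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\smooth}{\mathsf{smooth}}
\newcommand{\repair}{\mathsf{repair}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{From Predictions to Triangles: The Cost of Smoothness in Learning-Augmented Restricted Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Predictions to Triangles}
\institute{}
\maketitle

\begin{abstract}
We study \textsc{Restricted Assignment} with a predicted assignment whose error $\Err$ is the load that must be moved to reach an optimal schedule. Xefteris showed that makespan $\OPT+\delta\Err$ can be reached in time $(nm)^{\bigO(1/\delta)}$, and that a linear-time projection gives $\delta=1$. We ask how far $\delta$ can be lowered before the running time has to grow.

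For every fixed $\delta>1/6$, we give a deterministic algorithm that runs in near-linear time. For every fixed $\delta<1/6$, we show that the guarantee is at least as hard as detecting a triangle in a sparse graph, even if all processing times are $1$ or $2$. For $1/7<\delta<1/6$ we also prove the converse, so the two problems have the same time exponent. Hence $1/6$ is the threshold for exponent one if and only if triangle detection needs polynomially superlinear time.

We also consider approximate repair with a given target makespan and moved-load budget, where the output may exceed the budget by a fixed factor $\lambda\in(1,9/5)$. Here near-linear time suffices for $\delta>1/5$. The exponent is that of triangle detection for $1/6<\delta<1/5$, and that of directed $4$-cycle detection for $1/7<\delta<1/6$.
\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives a prediction along with its input, and its guarantee should degrade smoothly with the prediction error~\cite{lykouris}. For NP-hard problems, one attraction of this model is speed. Antoniadis et al.~\cite{antoniadis} showed for a class of selection problems that a good prediction lets a fast algorithm return solutions that are otherwise hard to find.

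Xefteris~\cite{xefteris} introduced such a model for \textsc{Restricted Assignment}, in which each of $n$ jobs must be placed on one of its eligible machines, out of $m$, so as to minimize the makespan. The prediction is an assignment, and its error $\Err$ is the least total processing time that must be reassigned to make it optimal. Making the prediction feasible already gives makespan $\OPT+\Err$. To get $\OPT+\delta\Err$, the algorithm of~\cite{xefteris} guesses $\lceil1/\delta\rceil-1$ misplaced jobs and their machines, and rounds one LP per guess as in~\cite{LST90}. The same paper shows that exact repair is $\mathrm{W[1]}$-hard parameterized by the moved-load.

For unrelated machines, Baba et al.~\cite{baba} obtain a similar trade-off, in which each recovered job costs a factor $nm$ in the running time. Bampis et al.~\cite{bampis} show that exact recovery is $\mathrm{W[1]}$-hard in the number of misplaced jobs, already on two identical machines. These hardness results concern a growing parameter. They do not determine how much time a given coefficient $\delta$ requires, and that is the question we address.

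\subsection{Contributions}

Let $N$ be the size of the instance, with the eligible sets given as lists. Let $\tau_k$ be the optimal time exponent for detecting a directed $k$-cycle, measured in the size of the graph. Thus $\tau_3$ is the exponent of triangle detection. It is known that $\tau_3<1.41$ and $\tau_4\le3/2$~\cite{AYZ97}, and the \emph{triangle conjecture} asserts that $\tau_3>1$~\cite{AW14}. Our main result is a lower bound together with algorithms that match it.

\begin{informal}{Theorem~\ref{thm:main}}
For fixed $\delta>1/6$, makespan $\OPT+\delta\Err$ can be reached in time $\widetilde\bigO(N)$. For fixed $\delta\in(1/7,1/6)$, the optimal time exponent is exactly $\tau_3$. For fixed $k\ge3$ and $\delta<1/(k+3)$, it is at least $\tau_k$.
\end{informal}

For $\delta$ just above $1/6$, the algorithm of~\cite{xefteris} solves up to $(n+1)n^5m^5$ linear programs. The theorem replaces this by near-linear time. It also shows that doing the same for any $\delta<1/6$ would refute the triangle conjecture. Since the reductions go both ways, no weaker assumption gives a polynomially superlinear lower bound for all $\delta<1/6$.

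Our near-linear-time algorithm may move far more load than $\Err$. To see whether staying near the prediction has a price, we consider an approximate version of the repair oracle of~\cite{xefteris}. We are promised that moving load $K$ suffices to reach makespan $T$. We must reach makespan $T+\delta K$ by moving load at most $\lambda K$.

\begin{informal}{Theorem~\ref{thm:budget}}
Fix $\lambda\in(1,9/5)$ and $\delta$. The optimal time exponent of approximate repair is $1$ if $\delta>1/5$, it is $\tau_3$ if $1/6<\delta<1/5$, and it is $\tau_4$ if $1/7<\delta<1/6$.
\end{informal}

So, under the triangle conjecture, for $1/6<\delta<1/5$ a good schedule can be found in near-linear time, but one within the budget cannot, although it exists. This is a fine-grained counterpart of the distinction between strict and permissive local search~\cite{marx,gaspers}.

\paragraph*{Techniques.}
The main step is a structural lemma (Lemma~\ref{lem:structure}). Scale the instance so that each machine may exceed the target by one unit. A repair of total size at most seven then needs at most five intermediate machines to pass load on. Many transfers between these machines need not reach their intended destination, since any machine with the same free room can absorb them. We show that the remaining transfers form a graph with at most one cycle. When this cycle is as long as possible, we can either cancel it or replace it by a directed cycle of \emph{any} length, which depth-first search finds. The search for suitable machines uses color-coding~\cite{AYZ95}.

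Our hard instances use job sizes $1$ and $2$ and the makespan gap $2$ versus $3$, as in~\cite{LST90}. From the reduction in~\cite{xefteris} they borrow the idea of pushing load through full machines towards a sink. That reduction, applied to $3$-cliques and with the dummy jobs of each machine merged, yields triangle-hardness for $\delta<1/18$.

\paragraph*{Limitations.}
Our bounds do not determine the exponent at the endpoints of the intervals above, or for $\delta<1/7$. The constants hidden in our running times grow doubly exponentially as $\delta$ approaches a threshold from above, or as $\lambda$ approaches $1$. We make no claim of practicality.

\section{Preliminaries}

Each job $j\in[n]$ has an integer processing time, or \emph{size}, $p_j\ge1$ and a nonempty list $\Gamma(j)\subseteq[m]$ of eligible machines. A schedule $\sigma:[n]\to[m]$ is \emph{feasible} if it uses only eligible machines. We write $L_i(\sigma)$ for the load of machine $i$, $\Cmax(\sigma)$ for the largest load, and $\OPT$ for the least makespan of a feasible schedule.

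Let $N=m+\sum_j|\Gamma(j)|$ and $P=1+\sum_jp_j$. We use a word RAM with words of $\Theta(\log(NP))$ bits, and $\widetilde\bigO(\cdot)$ hides powers of $\log(NP)$. Hidden constants may depend on the fixed parameters $\delta$ and $\lambda$. All algorithms are deterministic. Our reductions apply equally if all exponents below are defined for bounded-error randomized algorithms.

\subsection{Prediction Model}

The prediction is any map $\hat\pi:[n]\to[m]$, feasible or not.

\begin{definition}[Moved-load and prediction error~\cite{xefteris}]
For two maps $\sigma,\pi:[n]\to[m]$, let $\move(\sigma,\pi)=\sum_{j:\sigma(j)\ne\pi(j)}p_j$. The error $\Err$ is the minimum of $\move(\sigma^*,\hat\pi)$ over all optimal schedules $\sigma^*$.
\end{definition}

The \emph{projection} $\hat\sigma$ of $\hat\pi$ keeps every eligible assignment and sends each other job to some eligible machine. It can be computed in time $\bigO(N)$.

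\begin{lemma}[Projection~\cite{xefteris}]\label{lem:proj}
Some optimal schedule $\sigma^*$ has $\move(\sigma^*,\hat\sigma)\le\Err$. Hence $\OPT\le\Cmax(\hat\sigma)\le\OPT+\Err$.
\end{lemma}

\begin{proof}
Take $\sigma^*$ attaining $\Err$. The projection changes only jobs on which $\hat\pi$ already disagrees with $\sigma^*$. The load of a machine differs between $\hat\sigma$ and $\sigma^*$ by at most $\move(\sigma^*,\hat\sigma)$.
\qed\end{proof}

\subsection{Time Exponents}

The \emph{exponent} of a problem is the infimum of all $a\ge1$ such that instances of size $N$ can be solved in time $\widetilde\bigO(N^a)$.

\begin{definition}[Smooth approximation]
For $\delta>0$, let $\smooth(\delta)$ be the exponent of computing, from an instance and $\hat\pi$, a feasible schedule of makespan at most $\OPT+\delta\Err$.
\end{definition}

\begin{definition}[Approximate repair]
Let $\delta>0$ and $\lambda\in(1,\infty]$. The input of $(\delta,\lambda)$-\textsc{Repair} is an instance, a feasible schedule $\hat\sigma$, and rationals $T$ and $K>0$ of $\bigO(1)$ words each. It is promised that some feasible $\sigma^\circ$ has $\Cmax(\sigma^\circ)\le T$ and $\move(\sigma^\circ,\hat\sigma)\le K$. The task is to find a feasible $\sigma$ with
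\[
\Cmax(\sigma)\le T+\delta K\qquad\text{and}\qquad\move(\sigma,\hat\sigma)\le\lambda K .
\]
Its exponent is denoted by $\repair(\delta,\lambda)$.
\end{definition}

\begin{definition}[Cycle detection]
Let $k\ge3$. In \textsc{Layered $k$-Cycle} we are given a digraph on disjoint layers $V_1,\dots,V_k$ in which every arc goes from some $V_i$ to $V_{i+1}$, where $V_{k+1}=V_1$. We must decide whether it has a directed cycle of length $k$. The size of an instance is its number of vertices and arcs, and $\tau_k$ is the exponent of the problem.
\end{definition}

By color-coding~\cite{AYZ95}, the layering does not affect the exponent of directed $k$-cycle detection. The case $k=3$ is equivalent to triangle detection in undirected graphs: take three copies of the vertex set in one direction, and forget the orientations in the other. Subdividing the arcs from $V_3$ to $V_1$ shows that $\tau_3\le\tau_4$. A $k$-cycle can be \emph{found} with $\bigO(\log N)$ decision calls, by repeatedly halving each layer.

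\section{Approximate Repair}\label{sec:repair}

In this section, we solve $(\delta,\lambda)$-\textsc{Repair} for $\delta>1/7$. Fix $c\in\{5,6,7\}$ and a constant $0<\eps\le1/10$ such that $1/\eps$ is an integer. Until Section~\ref{subsec:global}, we scale all sizes, $T$ and $K$ so that $K=c$. Our aim is then makespan $T+1+\bigO(\eps)$. Write $\hat L_v=L_v(\hat\sigma)$, and call $\hat\sigma(j)$ the \emph{home} of job $j$.

\subsection{Removing Tiny Jobs}

The promised schedule may move very many tiny jobs. We therefore first bundle the jobs into \emph{packets} whose size is bounded below by a constant. Set
\[
L=7/\eps^2,\qquad \eta=\frac{\eps}{2^{L+1}L}\le\eps^2 ,
\]
and call a job \emph{tiny} if its size is less than $\eta$. We add a virtual machine $\bot$ that holds no jobs. Each packet will have a home and a list of \emph{destinations}. A job $j$ with home $u$ that is not tiny is a packet by itself, with destinations $\Gamma(j)\setminus\{u\}$.

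The tiny jobs are handled separately for each home $u$. We scan them one by one and try to give each a \emph{drop point}. A machine is \emph{saturated} for $u$ once it is the drop point of jobs from $u$ of total size at least $\eps^2$. The current job $j$ gets any unsaturated machine of $\Gamma(j)\setminus\{u\}$ as its drop point, if there is one. Let $D_u$ be the set of jobs of $u$ with drop points. We stop the scan as soon as $D_u$ has total size at least $7$.

The set $D_u$ forms a \emph{group} with the single destination $\bot$. If its size is at least $7$, it is the only group of $u$. Otherwise at most $L$ machines are saturated for $u$, and for every other tiny job $j$ of $u$ all machines of $\Gamma(j)\setminus\{u\}$ are saturated. We then group these jobs by the set $\Gamma(j)\setminus\{u\}$, if it is nonempty, and use this set as the destinations of the group. Thus $u$ has at most $2^L$ groups, each with at most $L$ destinations.

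Finally, we cut each group greedily into packets of size in $[\eta,2\eta)$, leaving a remainder of size less than $\eta$. A packet inherits the destinations of its group. Jobs outside packets will never move. The construction takes time $\bigO(N)$, and the destination lists have total length at most $N$.

A \emph{transfer} sends a packet from its home to one of its destinations. A \emph{transfer set} $F$ uses each packet at most once, and its size is the total size of its packets. Let $\In_F(v)$ and $\Out_F(v)$ be the total sizes received and sent by $v$. Define the \emph{room} of a machine by
\[
r_v=\min\Bigl\{7,\ \eps\Bigl\lfloor\frac{T-\hat L_v}{\eps}\Bigr\rfloor+2\eps\Bigr\}\quad(v\in[m]),\qquad r_\bot=7,
\]
and its \emph{excess} under $F$ by $\ex_F(v)=\In_F(v)-\Out_F(v)-r_v$.

The set of \emph{overloaded} machines is $O=\{v:r_v<0\}=\{v\in[m]:\hat L_v>T+2\eps\}$. Each of them loses more than $2\eps$ in $\sigma^\circ$, so $|O|\le4/\eps$. If this bound fails, the promise is false and we stop.

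\begin{lemma}[Packing]\label{lem:pack}
There is a transfer set $F^*$ of size at most $c$ with $\ex_{F^*}(v)\le0$ for all $v\in[m]\cup\{\bot\}$.
\end{lemma}

\begin{proof}
Jobs that are not tiny move as in $\sigma^\circ$. For the tiny jobs of a home $u$, we define a \emph{demand} for each group and each of its destinations. If $D_u$ has size at least $7$, the demand of $(D_u,\bot)$ is the total size of all tiny jobs that $\sigma^\circ$ moves away from $u$. Otherwise, it is the total size of the jobs of $D_u$ that $\sigma^\circ$ moves. For any other group $G$, the demand of $(G,v)$ is the total size of the jobs of $G$ that $\sigma^\circ$ moves to $v$. In both cases the demands at $u$ add up to the tiny load that leaves $u$ in $\sigma^\circ$. Moreover, the demands of a group add up to at most its size.

Serve the demands of each group in turn, adding unused packets of the group until none fits into the current demand. If some packet stays unused, each demand falls short by less than $2\eta$. If all are used, the total shortfall is less than $\eta$. Hence the shortfall at $u$ is at most $2^L\cdot2\eta L=\eps$.

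Compared with $\sigma^\circ$, no machine $v\in[m]$ receives or sends more, and each sends at most $\eps$ less. So $F^*$ has size at most $c$, and $\In_{F^*}(v)-\Out_{F^*}(v)\le\min\{7,\,T-\hat L_v+\eps\}\le r_v$. Also $\In_{F^*}(\bot)\le7=r_\bot$.
\qed\end{proof}

\begin{lemma}[Unpacking]\label{lem:unpack}
Let $F$ be a transfer set in which every excess is at most $1+\eps$ and at most $|O|+5$ machines send packets to $\bot$. In time $\bigO(N)$ we obtain a feasible schedule of makespan at most $T+1+12\eps$ whose moved-load from $\hat\sigma$ is the size of $F$.
\end{lemma}

\begin{proof}
Carry out $F$, and place each job sent to $\bot$ on its drop point. Without these jobs, machine $v$ has load at most $\hat L_v+r_v+1+\eps\le T+1+3\eps$. Each home drops less than $\eps^2+\eta\le2\eps^2$ on $v$. This adds at most $2\eps^2(4/\eps+5)\le9\eps$.
\qed\end{proof}

\subsection{Structure of Small Repairs}

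We now use the one unit of slack to simplify $F^*$.

\begin{definition}[Plans]
A \emph{plan} is a transfer set $F$ of size at most $c$ in which every excess is at most $1$ and at most five machines outside $O$ send packets. These machines are the \emph{relays} of $F$.
\begin{enumerate}
\item An undirected simple graph $H$ on the relays \emph{supports} $F$ if each relay $v$ receives at most $1+r_v$ in total from the relays that are not adjacent to $v$ in $H$.
\item The plan is \emph{cyclic} if its relays can be ordered as $v_1,\dots,v_k$, with $k\ge3$, so that every transfer out of $v_i$ goes to $v_{i+1}$, where $v_{k+1}=v_1$.
\end{enumerate}
\end{definition}

Call a graph \emph{$\ell$-thin} if it is a forest, or if it has exactly one cycle and this cycle has length at most $\ell$. For $\ell\le2$, only forests are $\ell$-thin.

\begin{lemma}[Structure]\label{lem:structure}
Let $c\in\{5,6,7\}$.
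\begin{enumerate}
\item[(a)] Some plan is supported by a $(c-3)$-thin graph.
\item[(b)] Some plan is cyclic or is supported by a $(c-4)$-thin graph.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $F^*$ from Lemma~\ref{lem:pack} and start with $A=O$. While some $v\notin A$ receives more than $1+r_v$ from $A$ under $F^*$, add $v$ to $A$. Let $v_1,\dots,v_k$ be the added machines, in order, and let $F$ consist of the transfers of $F^*$ that leave the final set $A$.

A machine outside $A$ receives at most $1+r_v$ under $F$, so its excess is at most $1$. A machine in $A$ sends as much as under $F^*$ and receives no more, so its excess is at most $0$.

Write $r_i=r_{v_i}\ge0$ and $o_i=\Out_F(v_i)$. Let $f_{hi}$ be the total size sent from $v_h$ to $v_i$, where $v_0$ stands for the whole set $O$. For every $i\ge1$ we have
\begin{equation}\label{eq:basic}
\sum_{h<i}f_{hi}>1+r_i\qquad\text{and}\qquad o_i\ge\sum_hf_{hi}-r_i .
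\end{equation}
Put $s_i=o_i-1$. Then~\eqref{eq:basic} gives
\begin{equation}\label{eq:back}
0\le\sum_{h>i}f_{hi}<s_i .
\end{equation}
If $k=0$, then $F$ is a plan without relays and we are done. Otherwise put $s_0=\sum_{i\ge1}f_{0i}-1$, which is positive because $f_{01}>1$. Since $F$ has size at most $c$,
\begin{equation}\label{eq:budget}
s_0+s_1+\dots+s_k\le c-k-1 .
\end{equation}
All terms on the left are positive, so $k\le c-2\le5$. Thus $F$ is a plan with relays $v_1,\dots,v_k$.

If $k\le\max\{2,c-4\}$, the complete graph on the relays is $(c-4)$-thin and supports $F$, which proves both parts. Two cases remain.

\paragraph*{Case 1: $k=c-2$.}
We show that the path $v_1v_2\cdots v_k$ supports $F$. From relays that are not its neighbors on the path, $v_i$ receives at most
\[
b_i=\sum_{1\le h\le i-2}f_{hi}+\sum_{h>i}f_{hi}.
\]
By~\eqref{eq:back} and~\eqref{eq:budget}, $b_1<s_1<1$. For $i\ge2$, consider three disjoint sets of transfers.
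\begin{itemize}
\item The transfers from $v_h$ to $v_j$ with $0\le h<j\le i-1$. By~\eqref{eq:basic}, their size exceeds $i-1$.
\item The transfers from $v_1,\dots,v_{i-2}$ to $v_i$. Their size is $\sum_{1\le h\le i-2}f_{hi}$.
\item All transfers out of $v_{i-1},\dots,v_k$. By~\eqref{eq:back}, their size exceeds $(k-i+2)+\sum_{h>i}f_{hi}$.
\end{itemize}
Adding up gives $k+1+b_i<c$, so $b_i<1$. This proves both parts.

\paragraph*{Case 2: $k=c-3\in\{3,4\}$.}
For $h,i\ge1$, call $(v_h,v_i)$ a \emph{strong arc} if $f_{hi}>1+r_i$. Say that a relay $v$ \emph{hangs on} another relay $w$ if $v$ receives at most $1$ from the relays other than $w$, and $v$ has no strong arc to a relay other than $w$.

Suppose that $v$ hangs on $w$. Take the complete graph on the relays other than $v$ and add the edge $vw$. This graph supports $F$, because $v$ is the only possible non-neighbor of any other relay. It is a path if $k=3$, and a triangle with a pendant edge if $k=4$. So it is $(c-4)$-thin and both parts follow. From now on, assume that no relay hangs on another.

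If $s_1\le1$, then $v_1$ has at most one outgoing strong arc, and by~\eqref{eq:back} it receives less than $1$ from the relays. It would then hang on some relay. Hence $s_1>1$, and~\eqref{eq:budget} gives
\begin{equation}\label{eq:small}
s_0+s_2+\dots+s_k<1\qquad\text{and}\qquad s_1<2 .
\end{equation}
For $i\ge2$ we obtain two facts, the first from~\eqref{eq:back} and the second from~\eqref{eq:basic}.
\begin{enumerate}
\item[(F1)] The relay $v_i$ receives less than $1$ from later relays. In particular, a strong arc into $v_i$ comes from an earlier relay.
\item[(F2)] If $(v_h,v_i)$ is strong, then $v_i$ receives less than $s_i<1$ from the relays other than $v_h$.
\end{enumerate}

By (F1), and since $v_2$ does not hang on $v_1$, there is a strong arc from $v_2$ to a relay other than $v_1$. By (F2), any relay other than $v_1$ that is entered by a strong arc also has an outgoing strong arc, as otherwise it would hang. Follow strong arcs from $v_2$ in this way. By (F1), the indices increase until we reach $v_1$.

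If this walk misses a relay $w$, then $k=4$ and the walk is $v_2,v_i,v_1$ with $\{v_i,w\}=\{v_3,v_4\}$. Both $v_2$ and $v_i$ send more than $1$ along the walk, so together they send less than $s_2+s_i<1$ to $w$. Moreover, $w$ has no strong arc to $v_2$ by (F1), and none to $v_i$ by (F2). So $w$ hangs on $v_1$, a contradiction. We conclude that
\[
(v_2,v_3),\ \dots,\ (v_{k-1},v_k),\ (v_k,v_1)\quad\text{are all strong.}
\]

For part (a), we claim that the cycle $v_1v_2\cdots v_kv_1$ supports $F$. For $k=3$ it is the complete graph. For $k=4$ we have $f_{42}<1$ by (F1), $f_{13},f_{24}<1$ by (F2), and $f_{31}\le o_3-f_{34}<s_3<1$.

For part (b), suppose first that $o_1-f_{12}\le1$. Delete every transfer that leaves a relay for a machine other than its successor on the cycle. The outflow of $v_1$ drops by at most $1$. For $i\ge2$, the outflow of $v_i$ drops by less than $s_i<1$. Every relay had excess at most $0$, and the excess of no other machine increases. The result is a cyclic plan.

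Suppose instead that $o_1-f_{12}>1$, so that $f_{12}<s_1<2$. Delete the transfers from $v_1$ to $v_2$ and all transfers out of $v_2,\dots,v_k$. Again only the excesses of $v_1,\dots,v_k$ can increase, and we bound them in turn.
\begin{itemize}
\item The excess of $v_1$ becomes at most $f_{12}-f_{k1}<1$.
\item For $i\ge3$, the excess of $v_i$ becomes at most $o_i-f_{i-1,i}<s_i<1$.
\item Since $f_{01}>1$, we have $f_{02}<s_0$, and so $f_{12}>1-s_0$ by~\eqref{eq:basic}. By~\eqref{eq:small}, the excess of $v_2$ becomes at most $o_2-f_{12}<s_2+s_0<1$.
\end{itemize}
The result is a plan with at most one relay, which the edgeless graph supports.
\qed\end{proof}

\subsection{Repair Oracle}

We do not try to find the plan itself. It is enough to find a transfer set that imitates it. We use perfect hash families~\cite{AYZ95,NSS95}: for constant $t$ and a set $U$, one can construct in time $\bigO(|U|\log|U|)$ a family of $\bigO(\log|U|)$ maps $U\to[t]$ such that every subset of at most $t$ elements is mapped injectively by one of them.

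\begin{lemma}[Repair oracle]\label{lem:oracle}
Let $\ell\le4$. In time $\bigO(N\log N)$, plus $\bigO(\log N)$ searches for a $k$-cycle in a $k$-layered digraph of size $\bigO(N)$ with $3\le k\le\ell$, one can list $\bigO(\log N)$ transfer sets with the following properties.
\begin{enumerate}
\item[(a)] If some plan is supported by an $\ell$-thin graph, then a listed set satisfies the hypothesis of Lemma~\ref{lem:unpack} and has size at most $c+\eps$.
\item[(b)] If some plan is cyclic, then a listed set satisfies the hypothesis of Lemma~\ref{lem:unpack}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the plan and $W$ its set of relays. It has at most $B=\lceil7/\eta\rceil$ transfers. Call the machines outside $O\cup\{\bot\}$ that send or receive in $F$ its \emph{roles}. There are at most $2B$ of them.

\paragraph*{Guessing.}
We guess $F$ up to the identities of its roles and packets. The guess specifies the endpoints of each transfer, its size rounded down to a multiple of $\eps/B$, the room of each role, and the supporting graph $H$ or the cyclic order. The room of a role is a multiple of $\eps$ in $[0,7]$, and $|O|\le4/\eps$. So there are $\bigO(1)$ guesses.

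Next, we label each machine outside $O\cup\{\bot\}$ with at most one role, and each packet with at most one transfer. Compose a perfect hash family for $t=3B$ with all maps from $[t]$ to labels. This gives $\bigO(\log N)$ labelings, and in one of them every role and packet of $F$ carries its own label. We run the procedure below for all guesses and labelings, and discard the runs that fail. It remains to analyze the correct run.

For a role $a$, let the \emph{class} $C_a$ consist of the machines with label $a$ and room $r_a$. For $a\in O\cup\{\bot\}$, let $C_a=\{a\}$. The classes are disjoint. A \emph{copy} of a transfer $e$ from $a$ to $b$ is a transfer from a machine of $C_a$ to a machine of $C_b$ whose packet has label $e$ and the same rounded size as $e$. Copies of different transfers use different packets, and the size of a copy differs from that of $e$ by less than $\eps/B$. Let $R_e\subseteq C_a\times C_b$ be the set of pairs joined by a copy of $e$. One pass over the destination lists, followed by radix sort, computes all these sets in time $\bigO(N)$.

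\paragraph*{Supported plans.}
Call a transfer from $a$ to $b$ \emph{tight} if $b\in W$ and either $a\in O$ or $ab$ is an edge of $H$. Call it \emph{loose} otherwise. We look for machines $\varphi(a)\in C_a$, for $a\in O\cup W$, such that every transfer $e$ from $a$ to $b$ has a copy that starts at $\varphi(a)$ and, if $e$ is tight, ends at $\varphi(b)$. The identity is such a choice.

Only tight transfers between two relays constrain two unknowns. All other conditions involve at most one unknown, and we enforce them by filtering the classes of the relays. Delete the edges of $H$ that carry no transfer. For each remaining edge $ab$, intersect the sets $R_e$ of the transfers between $a$ and $b$, reversing pairs where needed. This gives a list of $\bigO(N)$ compatible pairs.

While $H$ has a leaf $a$ with neighbor $b$, discard the candidates for $\varphi(b)$ that have no compatible candidate for $\varphi(a)$, and remove $a$ from $H$. What remains consists of isolated vertices and at most one cycle, of some length $k\le\ell$. For an isolated vertex, any candidate will do. For the cycle, we search for a $k$-cycle in the layered digraph of compatible pairs. We then fill in the removed leaves in reverse order. Apart from the search, all of this takes time $\bigO(N)$.

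Output one such copy of each transfer of $F$. The total size is at most $c+\eps$, and at most $|O|+5$ machines send anything. We now bound the excesses.

For $a\in O\cup W$, the machine $\varphi(a)$ has room $r_a$. It sends exactly one copy of every transfer out of $a$, and receives at most one copy of every transfer into $a$. So its excess is at most $\ex_F(a)+B\cdot\eps/B\le1+\eps$.

Any other machine in a class $C_b$ receives only copies of loose transfers into $b$. These transfers have total size at most $1+r_b$. If $b\in W$, this holds because $H$ supports $F$. Otherwise it holds because $\Out_F(b)=0$ and $\ex_F(b)\le1$. So the excess is again at most $1+\eps$. A machine in no class is untouched and has nonnegative room.

\paragraph*{Cyclic plans.}
Let $v_1,\dots,v_k$ be the cyclic order. In each class $C_{v_i}$, keep only the machines that can receive a copy of every transfer from $O$ to $v_i$. Draw an arc from a kept $u\in C_{v_i}$ to a kept $u'\in C_{v_{i+1}}$ if $(u,u')\in R_e$ for every transfer $e$ from $v_i$ to $v_{i+1}$. There is at least one such transfer, so the digraph has $\bigO(N)$ arcs. The relays themselves form a directed cycle in it. Depth-first search therefore finds a simple directed cycle $Z$ in time $\bigO(N)$. This cycle may be long, and it meets each of the $k$ classes.

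For every arc $(u,u')$ of $Z$ with $u\in C_{v_i}$, output one copy from $u$ to $u'$ of each transfer out of $v_i$. Also output one copy of each transfer out of $O$, chosen to end on $Z$ if the original ends at a relay. No packet is used twice, since copies of the same transfer start at different machines.

Each machine on $Z$ has one incoming and one outgoing arc in $Z$. Hence every machine in $O$ or on $Z$, say in class $C_a$, sends exactly one copy of every transfer out of $a$ and receives at most one copy of every transfer into $a$. As before, its excess is at most $1+\eps$. The other machines in the classes of the relays receive nothing. A machine in any remaining class $C_b$ receives at most $\In_F(b)+\eps\le1+r_b+\eps$. Finally, only machines of $O$ send packets to $\bot$.
\qed\end{proof}

\subsection{Global Repair}\label{subsec:global}

We can now combine the three steps, and then remove the need to know $T$ and $K$.

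\begin{theorem}[Approximate repair]\label{thm:repair}
Fix $c\in\{5,6,7\}$, $\delta>1/c$ and $\lambda\in(1,\infty]$. Let $\ell=c-3$ if $\lambda<\infty$, and $\ell=c-4$ if $\lambda=\infty$. If $\ell\le2$, then $(\delta,\lambda)$-\textsc{Repair} can be solved in time $\bigO(N\log N)$. Otherwise $\repair(\delta,\lambda)\le\tau_\ell$. The time bounds also hold when the promise fails, in which case the output may be \textsc{Fail}.
\end{theorem}

\begin{proof}
Choose $\eps$ so that $1+12\eps\le\delta c$ and $1+\eps\le\lambda$. Build the packets, apply Lemma~\ref{lem:oracle}, and unpack every listed set. Return a schedule that meets the required bounds, or \textsc{Fail} if there is none.

Suppose that the promise holds. We use Lemma~\ref{lem:structure}(a) if $\lambda<\infty$, and Lemma~\ref{lem:structure}(b) otherwise. By Lemmas~\ref{lem:oracle} and~\ref{lem:unpack}, one of the schedules has, in scaled units, makespan at most $T+1+12\eps\le T+\delta K$. If $\lambda<\infty$, it also has moved-load at most $c+\eps\le\lambda K$.

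For $\ell\le2$ there are no cycle searches. Otherwise each search takes $\bigO(\log N)$ decision calls, and $\tau_3\le\tau_4$.
\qed\end{proof}

\begin{corollary}[Smoothness]\label{cor:smooth}
For every fixed $\delta>1/6$, a feasible schedule of makespan at most $\OPT+\delta\Err$ can be computed in time $\bigO(N\log N\log P)$. For every fixed $\delta>1/7$, we have $\smooth(\delta)\le\tau_3$.
\end{corollary}

\begin{proof}
Let $c=6$ or $c=7$, respectively. Choose $\delta'>1/c$ and $\xi>0$ such that $1/\xi$ is an integer and $(\delta'+\xi)(1+\xi)\le\delta$. Compute the projection $\hat\sigma$, and run the algorithm for $(\delta',\infty)$-\textsc{Repair} on all pairs
\[
K=2^i(1+j\xi),\qquad T=\Cmax(\hat\sigma)-h\xi K,
\]
with integers $0\le i\le\log_2P$ and $0\le j,h\le1/\xi$. Return the best schedule among $\hat\sigma$ and those found. There are $\bigO(\log P)$ runs.

If $\Err=0$, then $\hat\sigma$ is optimal. Otherwise $1\le\Err\le P$, so some $K$ lies in $[\Err,(1+\xi)\Err]$. By Lemma~\ref{lem:proj}, one of the values $T$ tried with this $K$ lies in $[\OPT,\OPT+\xi K]$, and the promise holds for this pair. That run gives makespan at most $\OPT+(\xi+\delta')K\le\OPT+\delta\Err$.
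\qed\end{proof}

\section{Hardness of Smaller Coefficients}\label{sec:hard}

In this section, we prove the matching lower bounds. Let $G$ be an instance of \textsc{Layered $k$-Cycle}. We build an instance $I(G)$ together with a feasible prediction $\hat\sigma$. There is one machine for each vertex of $G$, a source machine $M_{\mathrm{src}}$, and a sink machine $M_{\mathrm{snk}}$. Below we list the jobs by their machine under $\hat\sigma$. Every job is eligible on that machine, and a \emph{fixed} job is eligible nowhere else.
\begin{itemize}
\item $M_{\mathrm{src}}$ holds a fixed job of size $2$ and a unit job that is eligible on all of $V_1$.
\item Each $v\in V_1$ holds a \emph{big job} of size $2$, eligible on the out-neighbors of $v$.
\item Each $v\in V_2\cup\dots\cup V_k$ holds a unit \emph{forward job}, eligible on the out-neighbors of $v$.
\item Each $v\in V_2$ also holds a unit \emph{toll job}, eligible on $M_{\mathrm{snk}}$.
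\item Each $v\in V_3\cup\dots\cup V_k$ also holds a fixed unit job.
\item $M_{\mathrm{snk}}$ holds one fixed unit job.
\end{itemize}
Let $I^-(G)$ be the same instance without the toll jobs. Both are built in time linear in the size of $G$, and both have $\OPT\ge2$.

\begin{lemma}[Cycles and repairs]\label{lem:gadget}
\begin{enumerate}
\item[(a)] If $G$ has a $k$-cycle, then makespan $2$ can be reached with moved-load $k+3$ in $I(G)$, and with moved-load $k+2$ in $I^-(G)$.
\item[(b)] If $G$ has no $k$-cycle, then $I(G)$ has no feasible schedule of makespan $2$, and every such schedule for $I^-(G)$ has moved-load at least $2k+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u_1,\dots,u_k$ be the cycle, with $u_i\in V_i$. Move the unit job of $M_{\mathrm{src}}$ to $u_1$ and the big job of $u_1$ to $u_2$. Move the forward jobs of $u_2,\dots,u_k$ one step along the cycle. In $I(G)$, also move the toll job of $u_2$ to $M_{\mathrm{snk}}$. All loads are now at most $2$, and the moved-load is as claimed.

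(b) Consider a feasible schedule of makespan $2$ for either instance, and let $b$ be the number of big jobs that it moves. The unit job of $M_{\mathrm{src}}$ must go to some $u_1\in V_1$, whose big job must then leave. So $b\ge1$.

The moved big jobs land on $b$ distinct machines of $V_2$, each of which must give up all of its own jobs. For $i\ge3$, a machine of $V_i$ can accept at most one job, and it must then give up its forward job. Hence at least $b$ forward jobs leave each of the layers $V_2,\dots,V_k$. The moved-load is therefore at least $1+2b+(k-1)b=1+(k+1)b$.

Suppose that $b=1$. Following the displaced jobs from $u_1$ gives a walk $u_1,u_2,\dots,u_k,u'$ in $G$ with $u'\in V_1$. The machine $u'$ receives a job, so its big job has moved. Thus $u'=u_1$, and $G$ has a $k$-cycle, contrary to our assumption.

It follows that $b\ge2$, and the moved-load is at least $2k+3$. In $I(G)$, moreover, two toll jobs move to $M_{\mathrm{snk}}$. Its load is then at least $3$, which is impossible.
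\qed\end{proof}

Without the toll jobs, a directed cycle of any length yields makespan $2$. This is the freedom that cyclic plans exploit. Taking it away costs one more unit of moved-load, which explains the difference between $1/5$ and $1/6$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $k\ge3$. If $\delta<1/(k+3)$, then $\smooth(\delta)\ge\tau_k$. If $\delta<1/(k+2)$ and $1<\lambda<9/5$, then $\repair(\delta,\lambda)\ge\tau_k$. Both bounds hold even if all sizes are $1$ or $2$ and the prediction is feasible.
\end{theorem}

\begin{proof}
For the first bound, run the algorithm on $I(G)$, and accept if its output has makespan $2$. If $G$ has a $k$-cycle, then $\OPT=2$ and $\Err\le k+3$. The output then has makespan less than $3$, hence exactly $2$. If $G$ has no $k$-cycle, we reject by Lemma~\ref{lem:gadget}(b).

For the second bound, run the algorithm on $I^-(G)$ with $T=2$ and $K=k+2$, and stop it when its time bound expires. Accept if it outputs a feasible schedule with makespan $2$ and moved-load less than $2k+3$. If $G$ has a $k$-cycle, the promise holds. We then accept, because $\delta K<1$ and $\lambda K<\frac95(k+2)\le2k+3$. Otherwise we reject by Lemma~\ref{lem:gadget}(b).
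\qed\end{proof}

\section{Applications}

We now put the bounds of Sections~\ref{sec:repair} and~\ref{sec:hard} together. The two theorems below use no complexity assumption.

\subsection{Restricted Assignment}

\begin{theorem}[Exponent of smoothness]\label{thm:main}
We have
\[
\smooth(\delta)=
\begin{cases}
1&\text{if }\delta>1/6,\\
\tau_3&\text{if }1/7<\delta<1/6,
\end{cases}
\]
and in the first case time $\bigO(N\log N\log P)$ suffices. Moreover, $\smooth(\delta)\ge\tau_k$ for all $k\ge3$ and $0<\delta<1/(k+3)$. In particular, some $\delta<1/6$ has $\smooth(\delta)=1$ if and only if $\tau_3=1$.
\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:smooth} with the first bound of Theorem~\ref{thm:hard}.
\qed\end{proof}

\begin{theorem}[Exponent of repair within a budget]\label{thm:budget}
For every $\lambda\in(1,9/5)$,
\[
\repair(\delta,\lambda)=
\begin{cases}
1&\text{if }\delta>1/5,\\
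\tau_3&\text{if }1/6<\delta<1/5,\\
\tau_4&\text{if }1/7<\delta<1/6.
\end{cases}
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:repair} with $c=5,6,7$. The lower bounds are the second bound of Theorem~\ref{thm:hard} with $k=3,4$.
\qed\end{proof}

As in~\cite{xefteris}, the smoothness guarantee can be made robust by also running an approximation algorithm without predictions and keeping the better schedule. This adds the running time of that algorithm.

\subsection{Two-valued Restricted Assignment}

Our algorithms allow arbitrary sizes, while the hard instances use only sizes $1$ and $2$. Theorems~\ref{thm:main} and~\ref{thm:budget} therefore hold unchanged for the two-valued problem studied in~\cite{xefteris}. On the intervals where they determine the exponent, arbitrary processing times are no harder than these two sizes.

\end{document}
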